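\documentclass[aps,prl,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\rank}{\operatorname{rank}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Crystalline Level Statistics Protected by a Topological Index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the large-$d$ level statistics of unitary evolutions $U=WM$ on a ring of $d$ basis states. Here $W$ is a diagonal matrix of independent uniform phases, and $M$ is any locally connected unitary whose entries decay, in root mean square, as a power $a>1$ of the distance. We prove that the limit depends only on the integer index $\nu$ of $M$. For $\nu=0$, the levels are Poissonian. For $\nu\neq0$, they form a periodic crystal whose unit cell holds $|\nu|$ levels distributed as in the circular unitary ensemble, and the time-smoothed spectral form factor becomes a comb of undamped Bragg peaks. In particular, a cyclic permutation with random phases keeps its equally spaced local spectrum under Gaussian or translation-invariant perturbations of any fixed strength that couple neighbors and have this decay along the cycle. The result fails at $a=1$.
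\end{abstract}

\maketitle

\textit{\textbf{Introduction}}---Correlations between nearby levels sort quantum systems into a few universality classes~\cite{Haake}. Localized systems have Poisson statistics, and chaotic systems show level repulsion with exponent $\beta=1$, $2$, or $4$. These laws matter because they hold without fine tuning. The opposite extreme to Poisson statistics is the ``picket fence'' of equally spaced levels, $\beta=\infty$, which is realized by a cyclic permutation of basis states.

Trunin and Huse recently explored the neighborhood of this extreme~\cite{TH}. They found damped Bragg peaks in the spectral form factor (SFF)
\begin{equation}
K(t)=\E\,|\tr U^t|^2
\end{equation}
of three ensembles: the circular $\beta$ ensemble, a perturbed permutation, and random Lax matrices~\cite{BGS}. They also suggested that a wider class of systems should behave in this way. Later work has treated the effect of dephasing on the peaks~\cite{GdC} and the oscillating correlations of the $\beta$ ensemble~\cite{Assiotis}. In all three ensembles, however, the ideal crystal appears only when a parameter is sent to a limiting value. For a permutation of $d$ states, the calculation of Ref.~\cite{TH} requires a perturbation of strength $g\ll d^{-1/2}$. One would therefore like to know whether $\beta=\infty$ can be a phase, that is, whether it can survive disorder and perturbations of order one.

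In this Letter, we prove that it can. We consider unitaries on a ring that are local, connected, and dressed with independent uniform phases, and we find their level statistics in every case. The answer is fixed by a single integer, the index $\nu$ of Refs.~\cite{Kitaev,GNVW}. Index $0$ gives Poisson statistics, and index $\pm1$ gives the picket fence. Larger $|\nu|$ gives a sequence of crystals that approaches the circular unitary ensemble (CUE). No coupling is assumed to be small or large.

The closest earlier results are the following. Disordered wires with unequal numbers of right and left movers are known to have perfectly conducting channels~\cite{BJK,HOS}, as do the edges of anomalous Floquet insulators~\cite{Titum}. Networks in which all channels move in one direction were studied in Ref.~\cite{CD}. Asch, Bourget, and Joye proved that a nonzero index, together with a trace-class locality condition, forces absolutely continuous spectrum on the whole circle~\cite{ABJ}. That theorem does not describe level spacings. Equal spacing has been proved for decaying randomness~\cite{KS} and for ergodic Jacobi matrices with absolutely continuous spectrum~\cite{ALS}; neither setting allows independent disorder of fixed strength. At index zero, the standard proofs of Poisson statistics~\cite{Minami,Stoiciu} start from localization. For hopping that decays as the power $a$ of the distance, localization is predicted for all $a>1$~\cite{MFDQS}, but the proofs we know require strong disorder~\cite{AM} or much faster decay~\cite{JM,HJS}. Our argument needs no localization estimate and covers every $a>1$.

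\textit{\textbf{Local unitaries with random phases}}---Label the basis states by the sites of the ring $\Z/d\Z$, and let $r=r(m,n)\in(-d/2,d/2]$ represent $m-n$. We study
\begin{equation}
U=WM,\qquad W=\operatorname{diag}(w_n),
\end{equation}
where the $w_n$ are independent and uniform on the unit circle. The $d\times d$ unitary $M=M_d$ is either deterministic or random and independent of $W$. We make three assumptions on the sequence $M_d$.

(i) \emph{Locality.} As $R\to\infty$,
\begin{equation}\label{eq:eta}
\eta(R)=\sup_d\frac1d\sum_{m,n:\,|r|>R}|r|\;\E|M_{mn}|^2\longrightarrow0 .
\end{equation}
This holds if $\E|M_{mn}|^2\le C(1+|r|)^{-2a}$ with $a>1$.

(ii) \emph{Connectivity.} Call $m,n$ $\epsilon$-adjacent if $|M_{mn}|\ge\epsilon$ or $|M_{nm}|\ge\epsilon$. Call $n$ $\epsilon$-linked if a chain of $\epsilon$-adjacent sites, all within distance $1/\epsilon$ of $n$, joins $n$ to $n+1$. We require the expected fraction $f_d(\epsilon)$ of such sites to satisfy $\lim_{\epsilon\to0}\liminf_d f_d(\epsilon)=1$. This excludes systems that split locally into decoupled parts.

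(iii) \emph{Index.} The mean displacement per step converges in probability to a constant,
\begin{equation}\label{eq:drift}
\nu_d=\frac1d\sum_{m,n}r\,|M_{mn}|^2\longrightarrow\nu .
\end{equation}

A simple example is $S^\nu$ followed by a two-layer brickwork of identically distributed $2\times2$ gates with nonzero entries, where $S|n\rangle=|n+1\rangle$ is the shift.

Let $\xi_d$ be the point process of all real $x$ for which $e^{2\pi ix/d}$ is an eigenvalue of $U$, counted with multiplicity. It is stationary and has unit density. For a unitary $V$ of size $q$ with eigenvalues $e^{i\theta_j}$, let $\xi[V]$ be the $q$-periodic configuration
\begin{equation}
\xi[V]=\{\,q(k+\theta_j/2\pi):\ k\in\Z,\ 1\le j\le q\,\}.
\end{equation}

\begin{theorem}\label{th:main}
Assume (i)--(iii). Then $\nu$ is an integer, and $\xi_d$ converges in distribution as $d\to\infty$. If $\nu=0$, the limit is the Poisson process of unit density. If $\nu\ne0$, the limit is $\xi[V]$ with $V$ Haar distributed in $\mathrm U(|\nu|)$. In particular, for $\nu=\pm1$ it is a uniformly shifted copy of $\Z$.
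\end{theorem}

The proof is given in the Supplemental Material and has three parts. First, the reflection matrix of a segment is a martingale in the length of the segment. Its convergence shows that no site can both receive waves from the far left and return them there. This is a form of the principle that extended states in one dimension are reflectionless~\cite{KotaniSimon,Remling}. By connectivity, exactly $|\nu|$ channels then remain open, all in one direction. Second, the random phases mix these channels over the whole group $\mathrm U(|\nu|)$. Third, the mean total delay time of the ring is at most $d$, and we show that each open channel accounts for $d/|\nu|$. The open channels therefore carry almost all the levels.

\textit{\textbf{SFF of the eigenvalue crystal}}---Theorem~\ref{th:main} determines the SFF on the scale of the Heisenberg time $t_H=d$.

\begin{theorem}\label{th:sff}
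Assume (i)--(iii). For every continuous $\varphi$ with compact support in $(0,\infty)$,
\begin{equation}\label{eq:comb}
\frac1{d^2}\sum_{t\ge1}\varphi(t/d)\,K(t)\longrightarrow
\begin{cases}
\displaystyle\int_0^\infty\varphi(\tau)\,d\tau, & \nu=0,\\[8pt]
\displaystyle\sum_{m\ge1}\frac{\min(m,|\nu|)}{\nu^2}\,\varphi\!\left(\frac m{|\nu|}\right), & \nu\ne0 .
\end{cases}
\end{equation}
\end{theorem}

For $\nu=\pm1$, the peak at each fixed multiple of $t_H$ keeps the full integrated weight $d^2$ that it has for a pure permutation. Disorder can spread a peak over $o(d)$ time steps, but it produces no Debye-Waller loss of weight. For larger $|\nu|$, the peaks sit at multiples of $t_H/|\nu|$. Their weights follow the ramp and plateau $\min(\tau,1)$ of the CUE, which is recovered as $|\nu|\to\infty$.

\textit{\textbf{Perturbed permutation}}---The second model of Ref.~\cite{TH} multiplies a permutation with random phases by $e^{-igH}$, where $H$ couples all pairs of states equally. We take a single cycle and let the coupling decay along it.

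\begin{theorem}\label{th:model}
Fix $a>1$, $\nu\in\Z$, and any real $g\neq0$. Let $h(-r)=\overline{h(r)}$, $|h(r)|\le C(1+|r|)^{-a}$, and $h(1)\ne0$. Let the Hermitian matrix $H$ be either
\begin{itemize}
\item translation invariant, with $H_{mn}=h(r)$ for $|r|<d/2$ and $H_{mn}=0$ for $r=d/2$; or
\item Gaussian, with independent centered entries on and above the diagonal, complex and rotation invariant off the diagonal, and $\E|H_{mn}|^2=|h(r)|^2$.
\end{itemize}
Then $M=e^{-igH}S^\nu$ satisfies (i)--(iii) with index $\nu$.
\end{theorem}

So the perturbed cycle ($\nu=1$) has picket fence statistics at every $g$. The same perturbation of a diagonal matrix of random phases ($\nu=0$) has Poisson statistics at every $g$.

\textit{\textbf{Marginal decay}}---The condition $a>1$ cannot be relaxed to $a=1$. Consider the unitary $M_{mn}=S_{mn}-2/d$, which is the shift times the reflection along the constant vector. It obeys $|M_{mn}|\le C/(1+|r|)$, and it satisfies (ii) and (iii) with $\nu=1$.

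For $1\le t\le d/4$, take the coefficient of $w_{n+1}\cdots w_{n+t}$ in $\tr U^t$. A closed path contributing to it with $k$ factors $-2/d$ cuts these $t$ sites into $k$ intervals and orders the intervals cyclically. The coefficient is therefore
\begin{equation}
t\sum_{k=1}^t\binom{t-1}{k-1}(k-1)!\left(-\frac2d\right)^k .
\end{equation}
The terms alternate, and each is at most half of the previous one in modulus, so the coefficient has modulus at least $t/d$. The $d$ monomials obtained by varying $n$ are orthonormal, whence $K(t)\ge t^2/d$. Equation~\eqref{eq:comb} thus fails. The conclusion of Theorem~\ref{th:main} fails too, because it implies Eq.~\eqref{eq:comb} for any $M$ (Sec.~\ref{sec:rest}).

The three ensembles of Ref.~\cite{TH} lie at the same margin. Order their basis states along the cycle of the underlying permutation and estimate the part of the sum in Eq.~\eqref{eq:eta} that comes from $|r|\sim d$. Near the crystalline limit, it is of order $1/\beta$, $g^2d$, and $(1-g)^2$, respectively, in the notation of that work. These are the combinations that control the damping found there. We offer this comparison as an interpretation and do not use it in the proofs.

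\textit{\textbf{Conclusion}}---For local, connected unitaries on a ring with independent uniform phases, the index alone determines the limiting level statistics. Every nonzero index gives a crystal, and Wigner-Dyson statistics arises only as $|\nu|\to\infty$.

Several questions remain open. Our proof takes $d\to\infty$ first and gives neither a rate of convergence nor the width of the Bragg peaks. It relies on the phases being uniform. Finally, locality here refers to the order of basis states along the ring, as for a single particle. It would be interesting to find an invariant that plays the same role for circuits that are local in qubits.

\clearpage
\setcounter{secnumdepth}{1}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\begin{center}
\textbf{\large Supplemental Material for\\ ``Crystalline Level Statistics Protected by a Topological Index''}
\end{center}

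This supplement contains the proofs.
\begin{itemize}
\item Section~\ref{sec:elim} defines the elimination of sites and averages it over the phases.
\item Section~\ref{sec:chain} proves one-way transport and channel mixing on the infinite chain.
\item Section~\ref{sec:count} gives two estimates on the number of levels.
\item Sections~\ref{sec:zero} and~\ref{sec:crystal} prove Theorem~\ref{th:main} for $\nu=0$ and $\nu\ne0$.
\item Section~\ref{sec:rest} proves Theorems~\ref{th:sff} and~\ref{th:model}.
\end{itemize}
The operator, Hilbert-Schmidt, and trace norms are $\|\cdot\|$, $\|\cdot\|_2$, and $\|\cdot\|_1$. The block of a matrix $A$ with rows in $Y$ and columns in $X$ is $A_{YX}$. We write $\E_Z$ for the average over the phases in a set $Z$, and $\E_w$ for the average over all phases at fixed $M$.

\section{Elimination of sites}\label{sec:elim}

Let $M$ be a unitary on a finite or countable set of sites, and let $\Lambda$ be a finite subset. The polynomial $\det(1-M_{\Lambda\Lambda}W_\Lambda)$ equals $1$ at $w=0$, so it is nonzero almost surely (a.s.). For an input $u\in\ell^2(\Lambda^c)$, the equation
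\begin{equation}\label{eq:elim}
M(W_\Lambda\Psi u\oplus u)=\Psi u\oplus T^\Lambda u
\end{equation}
then defines the internal amplitudes $\Psi$ and the scattering matrix $T^\Lambda$:
\begin{equation}
\Psi=(1-M_{\Lambda\Lambda}W_\Lambda)^{-1}M_{\Lambda\Lambda^c},\qquad
T^\Lambda=M_{\Lambda^c\Lambda^c}+M_{\Lambda^c\Lambda}W_\Lambda\Psi .
\end{equation}
We say that $\Lambda$ has been eliminated. By Eq.~\eqref{eq:elim}, elimination can be done in stages. Taking inner products in that equation for two choices of phases gives
\begin{equation}\label{eq:flux}
T^\Lambda(w')^\dagger T^\Lambda(w)=1+\Psi(w')^\dagger(W_\Lambda'^\dagger W_\Lambda-1)\Psi(w).
\end{equation}
So $T^\Lambda$ is an isometry. Transposing $M$ transposes $T^\Lambda$, hence $T^\Lambda$ is unitary. If all $|w_n|<1$, it is a contraction.

Eliminating a site $m$ last shows that the $m$th row of $\Psi$ is $\alpha/(1-bw_m)$. Here $\alpha$ and $b$ do not depend on $w_m$, and $\|\alpha\|^2=1-|b|^2$. Thus
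\begin{equation}\label{eq:row}
\|\Psi_m\|^2=\frac{1-|b|^2}{|1-bw_m|^2},\qquad \E\|\Psi_m\|^2=\Pb(|b|<1)\le1 .
\end{equation}

\begin{lemma}\label{lem:avg}
Let $\Lambda\subset\Lambda'$ and $Z=\Lambda'\setminus\Lambda$, and let $X,Y$ be disjoint from $\Lambda'$. Then $\E_ZT^{\Lambda'}_{YX}=T^\Lambda_{YX}$, and
\begin{gather}
\E_Z\|T^{\Lambda'}_{YX}-T^\Lambda_{YX}\|_2^2\le\min\big(\|T^\Lambda_{ZX}\|_2^2,\ \|T^\Lambda_{YZ}\|_2^2\big),\label{eq:diff}\\
\|T^\Lambda_{YX}\|_2^2\le\E_Z\|T^{\Lambda'}_{YX}\|_2^2\le\min\big(\|T^\Lambda_{Y\cup Z,X}\|_2^2,\ \|T^\Lambda_{Y,X\cup Z}\|_2^2\big).\label{eq:mono}
\end{gather}
The bounds by the first entry of each minimum remain valid if the blocks are multiplied on the right by a projection that does not depend on the phases in $Z$.
\end{lemma}

\begin{proof}
Eliminating one more site $k$ adds the term $T_{\cdot k}T_{k\cdot}\,w_k/(1-T_{kk}w_k)$ to $T=T^\Lambda$. This term has mean zero if $|T_{kk}|<1$ and vanishes if $|T_{kk}|=1$. The first claim follows by induction. For $u$ supported outside $\Lambda'$, orthogonality and unitarity give
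\[
\E_Z\big\|T^{\Lambda'}u-(T^\Lambda u)|_{\Lambda'^c}\big\|^2=\|u\|^2-\big\|(T^\Lambda u)|_{\Lambda'^c}\big\|^2=\big\|(T^\Lambda u)|_Z\big\|^2 .
\]
Summing over an orthonormal family of inputs gives the first bound in Eq.~\eqref{eq:diff}, and transposition gives the second. Equation~\eqref{eq:mono} follows because the mean square is the square of the mean plus the variance.
\end{proof}

\section{Transport on the infinite chain}\label{sec:chain}

\emph{The local limit.} Conjugating $M_d$ by a uniformly random rotation of the ring changes neither the assumptions nor the law of $\xi_d$. So we assume that the law of $M_d$ is rotation invariant. Reflecting the ring if necessary, we assume $\nu\ge0$.

It suffices to show that every sequence of sizes $d$ has a subsequence along which Theorem~\ref{th:main} holds. From now on, $d$ runs over a subsequence along which the entries $(M_d)_{mn}$, $m,n\in\Z$, converge jointly in distribution. In this section, $M$ denotes the limit. Its law is shift invariant. By (i), it is a.s.\ unitary on $\ell^2(\Z)$, and $\sum_r|r|\,\E|M_{r0}|^2<\infty$. Being $\epsilon$-linked is a closed condition on finitely many entries, so (ii) shows that the undirected graph of nonzero entries of $M$ is a.s.\ connected.

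On the ring, send a current $|(M_d)_{mn}|^2$ from $n$ to $m$ along the path of signed length $r$. The total current is conserved at each site. It is therefore the same on every bond, and it equals $\nu_d$. By (i) and (iii),
\begin{equation}\label{eq:index}
\sum_{n<k\le m}\big(|M_{mn}|^2-|M_{nm}|^2\big)=\nu\qquad\text{a.s., for every }k\in\Z .
\end{equation}

For fixed $\Lambda$, an entry of $T^\Lambda$ is a bounded, a.s.\ continuous function of the phases and of finitely many entries of $M$. So finite blocks of $T^\Lambda$ on the ring converge in distribution to those on the chain.

For finite $J\subset\Z$, the block $T^\Lambda_{JJ}$ is a bounded martingale in $\Lambda$. Let $T_J$ be its limit as $\Lambda\uparrow\Z\setminus J$. This contraction does not depend on the phases in $J$. For $J_0\subset J$, the matrix $T_{J_0}$ is a.s.\ obtained from $T_J$ by eliminating $J\setminus J_0$.

Let $\Lambda$ be an interval of $L$ sites, and let $X$ and $Y$ be the half-lines to its left and right. We define the reflection and transmission matrices, and the two conductances, by
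\[
\rho=T^\Lambda_{XX},\quad t=T^\Lambda_{YX},\quad t'=T^\Lambda_{XY},\qquad \Gamma_L=\E\|t\|_2^2,\quad \Gamma'_L=\E\|t'\|_2^2 .
\]
By Eq.~\eqref{eq:mono}, both conductances are finite and nonincreasing in $L$.

\begin{proposition}\label{prop:oneway}
(a) The index $\nu$ is an integer, $\Gamma'_L\to0$, and $\Gamma_L\to\nu$.

(b) Almost surely $\rank(1-T_JT_J^\dagger)\le\nu$. For intervals $J$, the probability of equality tends to one as $|J|\to\infty$.

(c) If $\nu>0$, then $|T_{\{j\}}|<1$ a.s.
\end{proposition}

\begin{proof}
\emph{Step 1: the index.} Unitarity gives $1-\rho^\dagger\rho=t^\dagger t$ and $1-\rho\rho^\dagger=t't'^\dagger$. The difference $\rho-M_{XX}$ has finite rank, and a commutator with a finite-rank operator has trace zero. So Eq.~\eqref{eq:index} yields
\begin{equation}\label{eq:tt}
\|t\|_2^2-\|t'\|_2^2=\tr(\rho\rho^\dagger-\rho^\dagger\rho)=\nu .
\end{equation}
The nonzero eigenvalues of $\rho^\dagger\rho$ and $\rho\rho^\dagger$ agree. Hence $\nu=\dim\ker\rho-\dim\ker\rho^\dagger$ is an integer. If $\Pi$ projects onto a $\nu$-dimensional subspace of $\ker\rho$, then
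\begin{equation}\label{eq:tPi}
\|t(1-\Pi)\|_2^2=\|t'\|_2^2 .
\end{equation}

\emph{Step 2: bonds survive elimination.} For $j\ne k$, almost surely
\begin{equation}\label{eq:bond}
M_{kj}\ne0\quad\Longrightarrow\quad(T_{\{j,k\}})_{kj}\ne0 .
\end{equation}
Indeed, for $J\supset\{j,k\}$ this entry is a rational function of the phases in $J\setminus\{j,k\}$, with value $(T_J)_{kj}$ at the origin. It is a.s.\ nonzero whenever that value is nonzero. By Eq.~\eqref{eq:diff}, $(T_J)_{kj}\to M_{kj}$ in probability as $J\uparrow\Z$.

\emph{Step 3: waves from the far left reach all sites or none.} Put $X=(-\infty,-L)$ and $\alpha=T^\Lambda_{JX}$, where $\Lambda=[-L,L']\setminus J$. Define
\[
A_J=\lim_{L'\to\infty}\lim_{L\to\infty}\alpha\alpha^\dagger .
\]
The inner limit exists a.s., because $1-\alpha\alpha^\dagger=\gamma\gamma^\dagger$, where $\gamma=T^\Lambda_{J,J\cup(L',\infty)}$ is a martingale in $L$ that is bounded in Hilbert-Schmidt norm. The outer limit exists because $\alpha\alpha^\dagger$, and hence the inner limit, is a bounded submartingale in $L'$. The matrix $A_J$ does not depend on the phases in $J$, and $0\le A_J\le1-T_JT_J^\dagger$.

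For $j\in J$, elimination in stages gives
\begin{equation}\label{eq:Aj}
A_{\{j\}}=\big\|e_j^\dagger(1-T_JW_{J\setminus j})^{-1}A_J^{1/2}\big\|^2 ,
\end{equation}
where $W_{J\setminus j}$ has a zero at $j$. The vector on the right is rational in the phases in $J$. It vanishes either identically or on a null set. So, for every $J$, the event $A_{\{j\}}=0$ agrees a.s.\ with an event that does not involve the phases in $J$. By Kolmogorov's zero-one law, its probability at fixed $M$ is $0$ or $1$. Let $F=F(M)$ be the set of sites $j$ at which $A_{\{j\}}>0$ a.s.

Suppose that $k\notin F$ and $M_{kj}\ne0$, with $j\neq k$. Take $J=\{j,k\}$, write $T=T_J$, and let $a_j,a_k$ be the rows of $A_J^{1/2}$. By Eq.~\eqref{eq:Aj},
\[
a_k+T_{kj}\,\frac{w_j}{1-T_{jj}w_j}\,a_j=0\qquad\text{for almost every }w_j .
\]
With Eq.~\eqref{eq:bond}, this gives $a_k=a_j=0$, so $j\notin F$. Hence $M_{kj}=0$ whenever $j\in F$ and $k\notin F$. Shift invariance now gives
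\[
\Pb(0\in F)=\E\sum_k|M_{k0}|^2\,\mathbf 1_{\{0,k\in F\}}=\E\sum_j|M_{0j}|^2\,\mathbf 1_{\{0,j\in F\}} .
\]
Since the rows of $M$ have unit norm, $M_{0j}=0$ also holds whenever $0\in F$ and $j\notin F$. No bond therefore joins $F$ to its complement in either direction. By connectivity, $F=\emptyset$ or $F=\Z$. (Ref.~\cite{JL} propagates spectral properties between the sites of Anderson models in a similar way.)

Next take the transmission matrix $t$ of $\Lambda=[-L,-1]$. Apply the left inequality in Eq.~\eqref{eq:mono} to its rows in $[0,R]$, and the right inequality to its other rows. This gives
\begin{equation}\label{eq:tA}
\limsup_{L\to\infty}\E_w\|t\|_2^2\le\E_w\tr A_{[0,R]}+\|M_{(R,\infty),(-\infty,0)}\|_2^2 .
\end{equation}
The left inequality also gives $\E_w(A_J)_{jj}\le\E_wA_{\{j\}}$. So $F=\emptyset$ implies $\E_w\|t\|_2^2\to0$.

This step did not use the sign of $\nu$, and it applies equally to the transpose of $M$. Call the resulting objects $A'_J$ and $F'$. Then $F'=\emptyset$ or $F'=\Z$, and $F'=\emptyset$ implies $\E_w\|t'\|_2^2\to0$.

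\emph{Step 4: $F$ and $F'$ cannot both be $\Z$.} Let $\rho_{L'}$ be the reflection matrix of $[-L,L']$, and let $T=T^{[-L,L']\setminus\{0\}}$. Then
\[
\rho_{L'}=T_{XX}+T_{X0}T_{0X}\,\frac{w_0}{1-T_{00}w_0},
\]
whereas $\rho_{-1}$ does not depend on $w_0$. Keeping only the first Fourier coefficient in $w_0$, we get
\[
\E\big(\|T_{X0}\|^2\|T_{0X}\|^2\big)\le\E\|\rho_{L'}-\rho_{-1}\|_2^2=\Gamma_L-\Gamma_{L+L'+1} .
\]
The equality follows column by column from the martingale property and unitarity. The right side tends to zero as $L\to\infty$, since $\Gamma_L$ converges. Thus $A_{\{0\}}A'_{\{0\}}=0$ a.s., and one of $F,F'$ is empty.

\emph{Step 5: conclusion.} By Eq.~\eqref{eq:tt}, $\|t'\|_2\le\|t\|_2$. So in either case $\E_w\|t'\|_2^2\to0$ for almost every $M$. This quantity is at most $\|M_{(-\infty,0),[0,\infty)}\|_2^2$, which is integrable. This proves (a).

If $\nu>0$, then $\|t\|_2^2\ge\nu$ forces $F=\Z$. Hence $1-|T_{\{j\}}|^2\ge A_{\{j\}}>0$, which proves (c).

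For (b), let $J\subset[-R,R]$ and $T=T^{[-L,L]\setminus J}$. Then $1-T_{JJ}T_{JJ}^\dagger=\alpha\alpha^\dagger+\alpha_+\alpha_+^\dagger$, where $\alpha=T_{J,(-\infty,-L)}$ and $\alpha_+=T_{J,(L,\infty)}$. Eliminating $(R,L]$ first, Eq.~\eqref{eq:mono} gives $\E\|\alpha_+\|_2^2\le\Gamma'_{L-R}$. Eliminating $[-L,-R)$ first and using Eq.~\eqref{eq:tPi}, it gives $\E\|\alpha(1-\Pi)\|_2^2\le\Gamma'_{L-R}$. As $L\to\infty$, we obtain $\rank(1-T_JT_J^\dagger)\le\nu$. Finally, this rank is at least $\tr A_J$. By Eq.~\eqref{eq:tA}, $\E\tr A_{[0,R]}\ge\nu-o(1)$ as $R\to\infty$, which gives the last claim.
\end{proof}

\emph{Mixing of the channels.} Let $\nu>0$, and let $T$ be a contraction on $\C^J$ with $\rank(1-TT^\dagger)\le\nu$. Choose a $|J|\times\nu$ matrix $a$ with $aa^\dagger=1-TT^\dagger$. Complete the orthonormal rows of $(T\ \ a)$ to a unitary on $\C^J\oplus\C^\nu$. Eliminating $J$ gives a matrix $\Theta(w)\in\mathrm U(\nu)$ and amplitudes $\Phi=(1-TW)^{-1}a$. Other choices multiply $\Theta$ on the left and right by constant unitaries. So, for a unitary representation $\pi$ of $\mathrm U(\nu)$, the number
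\[
\lambda_\pi(T)=\|\E_J\,\pi(\Theta)\|\le1
\]
depends only on $T$.

\begin{proposition}\label{prop:mix}
If $\nu>0$ and $\pi$ is irreducible and nontrivial, then $\Pb\big(\lambda_\pi(T_{[-R,R]})=1\big)\to0$ as $R\to\infty$.
\end{proposition}

\begin{proof}
Let $J=[-R,R]$ and $T=T_J$. The Gram matrix of the rows of $\Phi$ is
\begin{equation}\label{eq:gram}
\Phi\Phi^\dagger=G(1-TT^\dagger)G^\dagger=G+G^\dagger-1,\qquad G=(1-TW)^{-1}.
\end{equation}
For $J_0\subset J$ we have $G_{J_0J_0}=(1-T_{J_0}W_{J_0})^{-1}$. So the Gram matrix of the rows in $J_0$ is given by the same formula with $T_{J_0}$ in place of $T$. In particular, every row $\Phi_j$ is a.s.\ nonzero, by Proposition~\ref{prop:oneway}(c).

Let $M_{kj}\ne0$ with $j\ne k$. Write $\tau=T_{\{j,k\}}$ and $\Delta=\det(1-\tau W_{\{j,k\}})$. Then
\[
\Phi_k\Phi_j^\dagger=\tau_{kj}w_j/\Delta+\bar\tau_{jk}\bar w_k/\bar\Delta .
\]
If this vanishes identically in $w_j,w_k$, then $\tau_{kj}w_jw_k\bar\Delta+\bar\tau_{jk}\Delta=0$. The coefficients of $1$ and $w_jw_k$ in this identity give $\tau_{kj}(1-|\det\tau|^2)=0$. By Eq.~\eqref{eq:bond}, the contraction $\tau$ is then unitary, which contradicts $|T_{\{j\}}|<1$. Hence $\Phi_k\Phi_j^\dagger\ne0$ a.s.

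Choose $R_0$ large, and then $R$ much larger. With probability close to one, the rows in $[-R_0,R_0]$ span $\C^\nu$, by Proposition~\ref{prop:oneway}(b), and these sites are connected to each other inside $J$. There is then a spanning family of rows $\Phi_j$ whose graph of nonorthogonal pairs is connected.

For such a family, the matrices $i\Phi_j^\dagger\Phi_j$ generate the Lie algebra $\mathfrak u(\nu)$. To see this, suppose that the algebra contains $\mathfrak u(E)$ for a subspace $E$. Suppose it also contains $i(e+f)(e+f)^\dagger$, where $e\in E$ and $f\perp E$ are nonzero. Subtracting $iee^\dagger$ and taking commutators with $\mathfrak u(E)$ gives $e'f^\dagger-fe'^\dagger$ for all $e'\in E$. Then $iff^\dagger$ belongs to the algebra too, and so does all of $\mathfrak u(E+\C f)$. Connectedness lets us repeat this step until $E=\C^\nu$.

If $\lambda_\pi(T)=1$, there is a unit vector $v$ such that $\pi(\Theta(w))v$ does not depend on $w$. Write $w_j=e^{ip_j}$. Equation~\eqref{eq:flux} gives $\Theta^\dagger\partial_{p_j}\Theta=i\Phi_j^\dagger\Phi_j$. So these generators, and hence all of $\mathfrak u(\nu)$, annihilate $v$. This is impossible in a nontrivial irreducible representation.
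\end{proof}

We now return to the ring, where $M$ again stands for $M_d$.

\begin{lemma}\label{lem:ring}
There are numbers $\epsilon(\ell)\to0$ such that the following holds for each $\ell$ and all large $d$. Divide the ring into four arcs $X,I,Y,B$, in the positive direction, with $|I|,|B|\ge\ell$. If $I\subset\Lambda\subset X\cup I\cup Y$, then
\[
\E\|T^\Lambda_{X\setminus\Lambda,\,Y\setminus\Lambda}\|_2^2\le\epsilon(\ell).
\]
If $\nu=0$, the same holds for arcs listed in the negative direction.
\end{lemma}

\begin{proof}
Move part of $I$ into $Y$ so that $|I|=\ell$. By Eq.~\eqref{eq:mono}, it suffices to treat $\Lambda=I$. Let $X_0$ and $Y_0$ be the last $\ell$ sites of $X$ and the first $\ell$ sites of $Y$, or the whole arc if it is shorter. Equation~\eqref{eq:mono} gives
\[
\E\|T^I_{XY}\|_2^2\le\E\|T^I_{X_0Y_0}\|_2^2+\E\|M_{X\setminus X_0,\,I\cup Y}\|_2^2+\E\|M_{X\cup I,\,Y\setminus Y_0}\|_2^2 .
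\]
The first term is at most $\Gamma'_\ell+o(1)$ as $d\to\infty$. The other two involve only jumps with $|r|>\ell$. At most $|r|$ jumps of signed length $r$ leave a given arc, so each of these terms is at most $\eta(\ell)$. The claim follows from Proposition~\ref{prop:oneway}(a). For $\nu=0$, we also have $\Gamma_\ell\to0$.
\end{proof}

\section{Counting the levels}\label{sec:count}

It is convenient to replace $x$ by $-x$ in both $\xi_d$ and $\xi[V]$. The \emph{crossings} of a path of unitaries $\mathcal U(x)$ are the points at which $1$ is an eigenvalue, counted with multiplicity. Then $\xi_d$ is the set of crossings of $e^{2\pi ix/d}MW$, and $\xi[V]$ is that of $e^{2\pi ix/\nu}V$. Let $\xi(f)$ denote the sum of $f$ over the points of $\xi$. We write $\xi\approx\xi'$ if $\E|\xi(f)-\xi'(f)|\to0$ for all continuous $f$ of compact support. Such processes have the same limits in distribution.

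The first estimate is a unitary version of the bounds in Refs.~\cite{Minami,GV}. For a contraction $Z$ and $|z|<1$, put
\[
P(Z)=(1-zZ)^{-1}+(1-\bar zZ^\dagger)^{-1}-1\ge0 .
\]

\begin{lemma}\label{lem:minami}
Let $M$ be any $n\times n$ unitary, and let $P_1,\dots,P_n$ be the eigenvalues of $P(MW)$. Then $\E\sum P_{i_1}\cdots P_{i_k}\le n^k$, where the sum runs over distinct indices.
\end{lemma}

\begin{proof}
The sum is $k!$ times the sum of the principal $k\times k$ minors of $P(MW)$. So it suffices to show that each minor has mean at most one. The $JJ$ block of $(1-zMW)^{-1}$ is $(1-bW_J)^{-1}$, where $b=zT^{J^c}(zw)$ is a strict contraction independent of $W_J$. As in Eq.~\eqref{eq:gram}, the minor equals $\det(1-bb^\dagger)/|\det(1-bW_J)|^2$.

Expand $\det(1-bW_J)^{-1}=\sum_l\tr\operatorname{Sym}^l(bW_J)$. The coefficients of the monomials in $w$ are the diagonal entries of the symmetric powers of $b$. Therefore
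\[
\E_J|\det(1-bW_J)|^{-2}\le\sum_l\|\operatorname{Sym}^lb\|_2^2=\det(1-bb^\dagger)^{-1}.\qedhere
\]
\end{proof}

We use this with $z=e^{2\pi i(x_0+iy)/d}$, where $x_0$ and $y>0$ are fixed, and with $n\le d$. If $\xi$ is the set of crossings of $e^{2\pi ix/d}MW$, then
\begin{equation}\label{eq:poisson}
\frac1d\tr P(MW)=\xi(p),\qquad p(x)=\frac1\pi\,\frac y{(x-x_0)^2+y^2}.
\end{equation}
Each $P_i/d$ is bounded uniformly in $d$. So all moments of $\xi(p)$, and of the number of points in a bounded interval, are bounded uniformly in $d$ and $M$. The second factorial moment of that number is $O(n^2/d^2)$.

The second estimate compares two paths. We call a real-analytic path \emph{increasing} if $\mathcal U'=2\pi i\,\mathcal UQ$ with generator $Q(x)\ge0$.

\begin{lemma}\label{lem:flow}
Let $\mathcal U,\mathcal V$ be random increasing paths of equal size, with generators $Q,\tilde Q$. Assume that the law of $(e^{i\phi}\mathcal U,e^{i\phi}\mathcal V)$ does not depend on $\phi$. Then their numbers of crossings in an interval $[x_1,x_2]\subset[-R,R]$ satisfy
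\[
\E|N_{\mathcal U}-N_{\mathcal V}|\le\E\|\mathcal U(0)-\mathcal V(0)\|_1+2\int_{-R}^R\E\|Q-\tilde Q\|_1\,dx .
\]
\end{lemma}

\begin{proof}
Join $\mathcal U(0)$ to $\mathcal V(0)$ by a shortest geodesic $\mathcal U_s(0)$, $0\le s\le1$. Extend it in $x$ with the generator $(1-s)Q+s\tilde Q$. By Duhamel's formula, for $|x|\le R$ the path $s\mapsto\mathcal U_s(x)$ has trace-norm length at most
\[
l=\frac\pi2\|\mathcal U(0)-\mathcal V(0)\|_1+2\pi\int_{-R}^R\|Q-\tilde Q\|_1\,dx .
\]
The total variation of its eigenphases is also at most $l$. So the number of passages of eigenvalues through $e^{-i\phi}$ along it, averaged over $\phi$, is at most $l/2\pi$.

The signed number of passages around the boundary of $[x_1,x_2]\times[0,1]$ is zero. For almost every $\phi$, the sides $s=0$ and $s=1$ contribute the crossings of $e^{i\phi}\mathcal U$ and $e^{i\phi}\mathcal V$, with opposite signs. The two remaining sides then show that these counts differ by at most $l/\pi$ on average over $\phi$. Taking the expectation completes the proof.
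\end{proof}

\emph{Freezing.} Let $C$ be a set of $d-o(d)$ sites. Let $W(x)$ be obtained from $W$ by multiplying only the phases in $C$ by $e^{2\pi ix/d}$. The generators of $MW(x)$ and $e^{2\pi ix/d}MW$ differ by $(d-|C|)/d$ in trace norm. By Lemma~\ref{lem:flow}, the crossings $\tilde\xi_d$ of $MW(x)$ satisfy
\begin{equation}\label{eq:freeze}
\tilde\xi_d\approx\xi_d .
\end{equation}

\section{Zero index}\label{sec:zero}

Let $\nu=0$ and fix $q\ge2$. Place $q$ buffers of $\lfloor\sqrt d\rfloor$ sites evenly around the ring. They separate $q$ arcs $A$, whose union we call $C$. Eliminate the buffers and call the resulting unitary $\tilde M$. It is independent of the phases in $C$, and $\tilde\xi_d$ is the set of crossings of $e^{2\pi ix/d}\tilde MW_C$.

Apply Lemma~\ref{lem:ring} with one half of an arc $A$ as $B$, the other half as $Y$, and the buffer next to $Y$ as $I$. Then exchange the two halves. This gives $\E\|\tilde M_{C\setminus A,A}\|_2^2\to0$. If $V_A$ is a unitary polar factor of $\tilde M_{AA}$, it follows that
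\begin{equation}\label{eq:polar}
\E\|\tilde M_{AA}-V_A\|_1\le\E\tr(1-\tilde M_{AA}^\dagger\tilde M_{AA})\to0 .
\end{equation}

With $z$ as in Eq.~\eqref{eq:poisson}, put
\[
\mathsf X=\frac1d\tr P(\tilde MW_C),\qquad \mathsf X_A=\frac1d\tr P(\tilde M_{AA}W_A),\qquad \mathsf X'_A=\frac1d\tr P(V_AW_A).
\]
In what follows, variances are taken at fixed $\tilde M$. The resolvent is holomorphic in the phases, so averaging over a phase sets it to zero. Thus
\[
\E_{C\setminus A}\mathsf X=\mathsf X_A+(|C|-|A|)/d .
\]
The $\mathsf X_A$ depend on disjoint sets of phases, and their means add up to the mean of $\mathsf X$. Orthogonality therefore gives
\begin{equation}\label{eq:hajek}
\E_C\Big|\mathsf X-\sum_A\mathsf X_A\Big|^2=\operatorname{Var}\mathsf X-\sum_A\operatorname{Var}\mathsf X_A .
\end{equation}

We next compare $\mathsf X_A$ with $\mathsf X'_A$. For a contraction $Z$ and a unit vector $u$, the mean of $\|(1-ze^{i\phi}Z)^{-1}u\|^2$ over $\phi$ is at most $1/(1-|z|^2)$. Use the resolvent identity, expand $\tilde M_{AA}-V_A$ in singular vectors, and apply the Cauchy-Schwarz inequality. The result is
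\[
\E|\mathsf X_A-\mathsf X'_A|\le\frac{2\,\E\|\tilde M_{AA}-V_A\|_1}{d(1-|z|^2)}\to0 .
\]
By Lemma~\ref{lem:minami}, $\mathsf X$ and $\mathsf X'_A$ are bounded in $L^4$. So is $\mathsf X_A$, since $0\le\mathsf X_A\le\E_{C\setminus A}\mathsf X$. The convergence therefore holds in $L^2$ as well.

Each of the unitaries $\tilde MW_C$ and $V_AW_A$ has uniform level density. Put $\sigma^2=(1+|z|^2)/[d(1-|z|^2)]$. The terms with equal indices in $\mathsf X^2$ then have total mean $\sigma^2|C|/d$, and those in $\mathsf X_A'^2$ have total mean $\sigma^2|A|/d$. We bound the remaining terms from above by Lemma~\ref{lem:minami} in the first case, and from below by zero in the second:
\[
\operatorname{Var}\mathsf X\le\sigma^2\frac{|C|}d,\qquad \operatorname{Var}\mathsf X'_A\ge\sigma^2\frac{|A|}d-\frac{|A|^2}{d^2}.
\]
Inserting these bounds into Eq.~\eqref{eq:hajek}, we find
\begin{equation}\label{eq:decouple}
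\limsup_{d\to\infty}\E\Big|\mathsf X-\sum_A\mathsf X'_A\Big|^2\le\frac1q .
\end{equation}

Let $\xi'$ be the union of the crossings of the $q$ paths $e^{2\pi ix/d}V_AW_A$. Let $q\to\infty$ slowly enough with $d$. Then Eq.~\eqref{eq:decouple} gives $\E|\tilde\xi_d(p)-\xi'(p)|\to0$ for all kernels $p$ with rational $x_0$ and $y$. These kernels span a dense subspace of $L^1(\mathbb R)$, and both processes have constant density at most one. Hence $\tilde\xi_d\approx\xi'$.

At fixed $\tilde M$, the process $\xi'$ is a union of $q$ independent processes. Each has density $(1+o(1))/q$ and second factorial moment $O(q^{-2})$ on bounded intervals. For continuous $f\ge0$ of compact support, it follows that
\[
\E_C\,e^{-\xi'(f)}=\prod_A\Big[1-\frac{|A|}d\int(1-e^{-f})+O(q^{-2})\Big]\longrightarrow\exp\Big[-\int(1-e^{-f})\Big],
\]
uniformly in $\tilde M$. This is the Laplace functional of the Poisson process. Together with Eq.~\eqref{eq:freeze}, it proves Theorem~\ref{th:main} for $\nu=0$.

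\section{Nonzero index}\label{sec:crystal}

\emph{Opening the ring.} Let $\nu>0$. Take an arc $B$, let $I$ consist of the $\ell$ sites on each side of it, and let $C$ be the rest of the ring. Then
\[
(T^I_{CB})^\dagger T^I_{CB}=1-(T^I_{BB})^\dagger T^I_{BB}.
\]
As $d\to\infty$ and then $\ell\to\infty$, this matrix converges in distribution to $1-T_B^\dagger T_B$, which has rank at most $\nu$. Let $\Pi=\iota\iota^\dagger$ project onto its top $\nu$ eigenvectors, where $\iota:\C^\nu\to\C^B$ is an isometry. By a diagonal argument, we can let $B$ and $\ell$ depend on $d$ so that
\begin{equation}\label{eq:Pi}
|B|\to\infty,\qquad |C|=d-o(d),\qquad \E\|T^I_{CB}(1-\Pi)\|_2^2\to0 .
\end{equation}
Note that $\iota$ depends only on $M$ and on the phases in $I$.

Now eliminate all sites outside $B$, using the phases $W(x)$ of Sec.~\ref{sec:count}. This gives a unitary $\mathcal T(x)$ on $\C^B$ and amplitudes $\Psi(x)$. The matrix $\mathcal T(x)$ is a bounded rational function of $e^{2\pi ix/d}$, so it extends analytically to all real $x$. By Eq.~\eqref{eq:flux}, the path $\mathcal U(x)=W_B\mathcal T(x)$ is increasing. Its generator is the time-delay matrix~\cite{Smith}
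\begin{equation}
Q(x)=\frac1d\sum_{m\in C}\Psi_m(x)^\dagger\Psi_m(x).
\end{equation}
The joint law of $Q(x)$ and $\Pi$ does not depend on $x$, and $\E\tr Q\le1$ by Eq.~\eqref{eq:row}. When the argument is omitted, $x=0$.

\emph{Sampling the ring.} Fix $N$ and $R$. Choose $N$ independent uniform sites, and surround each with a cell of $2R+1$ sites. Label the cells $J_1,\dots,J_N$ in the positive direction starting from $B$, and let $J$ be their union. Outside an event of vanishing probability, which we discard, the cells lie in $C$, and their distances from each other and from $B$ diverge. Let $\Lambda$ be the complement of $B\cup J$. Then
\begin{equation}\label{eq:PsiJ}
\Psi_J=(1-T^\Lambda_{JJ}W_J)^{-1}T^\Lambda_{JB},
\end{equation}
and $T^\Lambda$ does not depend on the phases in $J$. We need three facts about it.

First, $\E\|T^\Lambda_{JB}(1-\Pi)\|_2^2\to0$, by Eqs.~\eqref{eq:mono} and~\eqref{eq:Pi}.

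Second, $\E\|T^\Lambda_{J_iJ_k}\|_2^2\to0$ for $i<k$. This is Lemma~\ref{lem:ring}, applied to a long arc that follows $J_i$.

Third, $T^\Lambda_{J_iJ_i}$ converges in distribution to the matrix $T_{[-R,R]}$ of the infinite chain. To prove this, eliminate $\Lambda$ in three stages: the $l$ sites on each side of $J_i$, then the rest of $\Lambda$ after $J_i$, and then the rest before $J_i$. Use the second bound in Eq.~\eqref{eq:diff} for the second stage and the first bound for the third stage. By Lemma~\ref{lem:ring}, each of these stages changes the block by at most $\epsilon(l)$ in mean square. After the first stage, the block converges in distribution to $T_{[-R,R]}$ as $d\to\infty$ and then $l\to\infty$.

The pair $(T^\Lambda_{JJ},T^\Lambda_{JB}\iota)$ has fixed size and bounded entries. Along a further subsequence, it converges in distribution to a pair $(T,a)$ that is independent of $W_J$. By the three facts, $TT^\dagger+aa^\dagger=1$, the matrix $T$ is block lower triangular, and each diagonal block $T_i$ has the law of $T_{[-R,R]}$. Since $1-TW_J$ is a.s.\ invertible, $\Psi_J\iota$ converges in distribution to $\Phi=(1-TW_J)^{-1}a$.

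\emph{The cascade.} The limit factorizes in the standard way~\cite{NF}. Let $a_1$ consist of the rows of $a$ in $J_1$. The rows of $(T_1\ \ a_1)$ are orthonormal. Complete them to a unitary with $\nu$ further rows $(o_1\ \ \delta_1)$. For $J'=J\setminus J_1$, orthogonality to the first rows gives
\[
(T_{J'J_1}\ \ a_{J'})=a'\,(o_1\ \ \delta_1)\qquad\text{with}\qquad T_{J'J'}T_{J'J'}^\dagger+a'a'^\dagger=1 .
\]
So the remaining cells form a system of the same kind, whose input is the output of the first cell. By induction,
\begin{equation}\label{eq:cascade}
\Phi_{J_i}=(1-T_iW_{J_i})^{-1}a_i\,\Theta_{i-1}\cdots\Theta_1 .
\end{equation}
Here $a_i$ and $\Theta_i\in\mathrm U(\nu)$ are associated with $T_i$ as in Proposition~\ref{prop:mix}. At fixed $(T,a)$, each $\Theta_i$ depends only on the phases in $J_i$, so these factors are independent. Put $\Theta=\Theta_N\cdots\Theta_1$. Summing Eq.~\eqref{eq:flux} over the cells gives
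\begin{equation}\label{eq:ThetaTheta}
\Theta(w')^\dagger\Theta(w)=1+\Phi(w')^\dagger(W_J'^\dagger W_J-1)\Phi(w).
\end{equation}
The blocks $T_i$ need not be independent. However, for any $k$ of the cells, H\"older's inequality gives
\begin{equation}\label{eq:holder}
\E\prod_i\lambda_\pi(T_i)\le\E\,\lambda_\pi(T_{[-R,R]})^k=:\mu_\pi(k,R).
\end{equation}
For nontrivial irreducible $\pi$, Proposition~\ref{prop:mix} says that $\lim_{R\to\infty}\lim_{k\to\infty}\mu_\pi(k,R)=0$.

\begin{proposition}\label{prop:delay}
As $d\to\infty$, $\E\|Q-\Pi/\nu\|_1\to0$.
\end{proposition}

\begin{proof}
For a row vector $v$ and $\kappa>0$, let $h(v)=v^\dagger v\,\min(1,\kappa/\|v\|^2)$. Define
\[
Q_\kappa=\frac1d\sum_{m\in C}h(\Psi_m\iota)\le\iota^\dagger Q\iota .
\]
Expand $\E\|Q_\kappa-1/\nu\|_2^2$ as an average over two independent uniform sites. By exchangeability, this is also the average over pairs among the $N$ cell centers. The function $h$ is bounded and continuous, so the limit along the subsequence is
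\begin{equation}\label{eq:pairs}
\binom N2^{-1}\sum_{i<k}\E\tr\big[(h_i-1/\nu)(h_k-1/\nu)\big],
\end{equation}
where $h_i$ is $h$ applied to the row of $\Phi$ at the center of $J_i$.

Condition on $(T,a)$. By Eq.~\eqref{eq:cascade}, $h_k$ is a positive matrix depending on the phases in $J_k$, conjugated by $\Theta_{k-1}\cdots\Theta_1$. Its mean over the phases in $J_k$ has trace $c_k\le1$, by Eq.~\eqref{eq:row}. So this mean equals $c_k/\nu$ plus a traceless matrix of Hilbert-Schmidt norm at most one.

Next average over the cells strictly between $J_i$ and $J_k$. This shrinks the traceless part by at least the factor $\prod_{i<j<k}\lambda_{\rm ad}(T_j)$, where $\rm ad$ is the irreducible representation on traceless matrices. (For $\nu=1$, there is no traceless part.) The conditional mean of $\|h_i-1/\nu\|_2$ is at most $2$. Hence the term $(i,k)$ in Eq.~\eqref{eq:pairs} is at most
\[
2(1-\E c_k)+2\mu_{\rm ad}(k-i-1,R).
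\]
By Eq.~\eqref{eq:row},
\[
\E c_k=\E\min\Big(\kappa,\ \frac{1-|T_{\{0\}}|^2}{|1-T_{\{0\}}w_0|^2}\Big)=:c(\kappa),
\]
and $c(\kappa)\to1$ as $\kappa\to\infty$, by Proposition~\ref{prop:oneway}(c). These bounds do not depend on the further subsequence. Letting $N\to\infty$ and then $R\to\infty$, we obtain
\[
\limsup_{d\to\infty}\E\|Q_\kappa-1/\nu\|_2^2\le2\big(1-c(\kappa)\big).
\]

For large $\kappa$, therefore, $\E\tr Q_\kappa$ is close to one, while $\E\tr Q\le1$. The positive matrices $\iota^\dagger Q\iota-Q_\kappa$ and $(1-\Pi)Q(1-\Pi)$ thus have small mean trace. The off-diagonal blocks of $Q$ are small too, since $\|\Pi Q(1-\Pi)\|_1^2\le\tr(\Pi Q)\,\tr[(1-\Pi)Q]$. Letting $\kappa\to\infty$ completes the proof.
\end{proof}

\emph{Periodicity.} Replace the phases in $J$ by independent copies $w'$, and let $\mathcal T'$ be the resulting value of $\mathcal T(0)$. Equation~\eqref{eq:flux} gives
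\[
\mathcal T'^\dagger\mathcal T=1+\Psi_J(w')^\dagger(W_J'^\dagger W_J-1)\Psi_J(w).
\]
Let $Y\in\mathrm U(\nu)$ be a polar factor of $\iota^\dagger\mathcal T'^\dagger\mathcal T\iota$. By Eq.~\eqref{eq:ThetaTheta}, this matrix and $Y$ converge jointly in distribution to the same unitary $\Theta(w')^\dagger\Theta(w)$. By Eq.~\eqref{eq:PsiJ} and the first fact above, $\Psi_J(1-\Pi)\to0$ in probability. It follows that
\begin{equation}\label{eq:start}
\E\big\|\mathcal T'^\dagger\mathcal T-(1-\Pi+\iota Y\iota^\dagger)\big\|_1\to0 .
\end{equation}
Here convergence in probability suffices, because the norm is at most $2(|J|+\nu)$.

Consider the path
\[
\mathcal V(x)=W_B\mathcal T'\big(1-\Pi+e^{2\pi ix/\nu}\iota Y\iota^\dagger\big),
\]
whose generator is $\Pi/\nu$. A common rotation of the phases in $B$ shows that Lemma~\ref{lem:flow} applies to $\mathcal U$ and $\mathcal V$. By Proposition~\ref{prop:delay} and Eq.~\eqref{eq:start}, the difference between their numbers of crossings in any bounded interval tends to zero in $L^1$.

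Now eliminate the range of $1-\Pi$ from the unitary $W_B\mathcal T'$, with all elimination phases equal to one. The required inverse exists a.s., again by the common rotation in $B$. The result is a matrix $V_0\in\mathrm U(\nu)$ that does not depend on the original phases in $J$. By Eq.~\eqref{eq:elim}, the crossings of $\mathcal V$ are exactly $\xi[V_0Y]$.

By the same equation, the crossings of $\mathcal U$ coincide with $\tilde\xi_d$, except at the discrete set of $x$ where the elimination of $B^c$ is singular. This set does not depend on $W_B$, so a.s.\ it contains no crossing of $\mathcal U$. Hence $\tilde\xi_d$ contains all the crossings of $\mathcal U$. In an interval whose length is a multiple of $\nu$, the expected counts of both tend to that length. The extra points are therefore negligible, and Eq.~\eqref{eq:freeze} gives
\begin{equation}\label{eq:periodic}
\xi_d\approx\xi[V_0Y].
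\end{equation}

\emph{The unit cell.} The map $V\mapsto\xi[V]$ is continuous and injective on the compact space of conjugacy classes of $\mathrm U(\nu)$. By Eq.~\eqref{eq:periodic}, any subsequential limit of $\xi_d$ is therefore $\xi[V]$ for a random conjugacy class $V$. The law of $V$ is determined by that limit, so it does not depend on $N$ or $R$.

Let $\pi$ be irreducible and nontrivial. Since $V_0$ does not depend on the phases in $J$,
\[
|\E\tr\pi(V_0Y)|\le\dim\pi\;\E\|\E_J\,\pi(Y)\| .
\]
By bounded convergence, the last expectation tends to $\E\|\E_J\,\pi(\Theta)\|$ along a further subsequence. By Eq.~\eqref{eq:holder} and the independence of the factors $\Theta_i$, this is at most $\mu_\pi(N,R)$. Letting $N\to\infty$ and then $R\to\infty$ gives $\E\tr\pi(V)=0$. By the Peter-Weyl theorem, $V$ has the law of the conjugacy class of a Haar unitary. This completes the proof of Theorem~\ref{th:main}.

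\section{Form factor and the perturbed permutation}\label{sec:rest}

\begin{proof}[Proof of Theorem~\ref{th:sff}]
Return to the original sign of $x$, and let $f$ be a Schwartz function with $\hat f(\tau)=\int f(x)e^{-2\pi i\tau x}dx$. Poisson summation gives $\xi_d(f)=d^{-1}\sum_{t\in\Z}\hat f(t/d)\tr U^t$. The law of $U$ is invariant under multiplication by a phase, so different traces are orthogonal and
\[
\E|\xi_d(f)|^2=\frac1{d^2}\sum_{t\in\Z}|\hat f(t/d)|^2K(t).
\]
By Lemma~\ref{lem:minami} and stationarity, the counts in unit intervals are uniformly bounded in $L^4$. So, for any sequence $M_d$, convergence of $\xi_d$ in distribution implies convergence of $\E|\xi_d(f)|^2$.

Take $\hat f$ smooth with compact support in $(0,\infty)$. For the Poisson process, the limit is $\int|\hat f|^2$. For the crystal, it is $\nu^{-2}\sum_{m\ge1}|\hat f(m/|\nu|)|^2\,\E|\tr V^m|^2$, and the CUE form factor is $\E|\tr V^m|^2=\min(m,|\nu|)$~\cite{Haake}. This proves Eq.~\eqref{eq:comb} for $\varphi=|\hat f|^2$. Since $K\ge0$, uniform approximation extends it to all the stated $\varphi$.
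\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:model}]
Put $\omega=e^{2\pi i/d}$ and $O=e^{-igH}$, so that $M_{mn}=O_{m,n+\nu}$.

\emph{Locality.} Fix $1<s<\min(2,2a-1)$. For $0<s\le2$, the $s$th powers of the distances in a finite Euclidean configuration are the squared distances of another such configuration~\cite{Schoenberg}. So there are real diagonal matrices $D_k$ such that, for every matrix $A$,
\[
\sum_{m,n}|\omega^m-\omega^n|^s|A_{mn}|^2=\sum_k\|[D_k,A]\|_2^2 .
\]
Duhamel's formula gives $\|[D_k,O]\|_2\le|g|\,\|[D_k,H]\|_2$. Since $4|r|\le d|\omega^m-\omega^n|\le2\pi|r|$, we obtain
\[
\frac1d\sum_{m,n}|r|^s\,\E|O_{mn}|^2\le C'g^2\sum_{r\in\Z}(1+|r|)^{s-2a}<\infty .
\]
The shift changes $|r|$ by at most $|\nu|$, and $s>1$. This proves (i).

\emph{Index.} Let $Z=\operatorname{diag}(\omega^n)$. By (i), replacing $r$ with $(d/2\pi)\sin(2\pi r/d)$ changes $\nu_d$ by $o(1)$ in $L^1$. The resulting expression is
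\[
\frac1{2\pi}\operatorname{Im}\tr(M^\dagger ZMZ^\dagger)=\frac1{2\pi}\operatorname{Im}\big[\omega^\nu\tr(O^\dagger ZOZ^\dagger)\big].
\]
As a function of $g$, the last trace has value $d$ and derivative zero at $g=0$. Its second derivative is bounded by $\|[H,Z]\|_2^2$, and
\[
\E\|[H,Z]\|_2^2\le\frac{C'}d\sum_{|r|\le d/2}(1+|r|)^{2-2a}\to0 .
\]
Hence $\nu_d=(d/2\pi)\sin(2\pi\nu/d)+o(1)\to\nu$ in probability, which proves (iii).

\emph{Connectivity, translation-invariant case.} Let $\hat h(k)=\sum_rh(r)e^{irk}$. The entries of $M$ converge to the Fourier coefficients of the continuous function $e^{i\nu k-ig\hat h(k)}$. Condition (ii) holds if the support of these coefficients generates $\Z$. Otherwise, the function has period $2\pi/q$ for some $q\ge2$. Then $\hat h(k+2\pi/q)-\hat h(k)$ is constant by continuity, and it vanishes because its mean is zero. This contradicts $h(1)\ne0$.

\emph{Connectivity, Gaussian case.} If $|O_{00}|$ and $|O_{10}|$ are at least $\epsilon$, then the sites $0$ and $1$ are both $\epsilon$-adjacent to $-\nu$. So it suffices to bound these two entries away from zero in probability, uniformly in $d$.

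Condition on all entries of $H$ outside the block $[-R,R]^2$. Except on an event whose probability vanishes as $R\to\infty$, uniformly in $d$, the couplings of $\{0,1\}$ to sites outside $[-R,R]$ have norm at most $1/(5|g|)$. Regard $O_{00}$ and $O_{10}$ as functions of the nondegenerate real Gaussian coordinates inside the block. They extend to entire functions with locally uniform bounds, since $\|e^{-ig(H+iH')}\|\le e^{|g|\|H'\|}$ for Hermitian $H,H'$.

Now set $H_{01}=H_{10}=\pi/4g$ and set the rest of the block to zero. By Duhamel's formula, both entries then have modulus at least $1/\sqrt2-1/5>1/2$. By Montel's theorem, our functions lie in a compact family of nonzero entire functions, and this family does not depend on $d$. Each member has a zero set of Gaussian measure zero. By compactness, the measure of $\{|f|<\epsilon\}$ tends to zero uniformly over the family as $\epsilon\to0$. Letting $\epsilon\to0$ and then $R\to\infty$ proves (ii).
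\end{proof}

\end{document}
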